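# Exact Limits on the Acceleration of Proximal Gradient by Learned Variable Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much the learned variable metric (LVM) framework of Suzuki and Ono can accelerate the proximal gradient method beyond the best fixed diagonal preconditioner. LVM generates $m$ diagonal metrics per problem instance, rescales them to a spectral margin $\rho<1$, and interpolates them over the iterations. We allow an ideal generator that knows the solution, and count the iterations needed to reduce the objective gap by a factor $\varepsilon$ for the worst observation. Over injective least squares operators whose optimal condition number $\kappa$ tends to infinity, we prove that the largest speedup is exactly the product of three factors: (i) $\pi/2$ for adapting to the instance, (ii) $t\coth t$ with $t=\frac14\ln(1/\varepsilon)$ for varying slowly, and (iii) $1/(1-\rho)$ for switching at every iteration. The third factor requires $m$ to be of order $\kappa$. The underlying iteration bounds hold for every injective operator, do not depend on the dimension, and extend to $\ell_1$ regularization. Without injectivity, $\pi/2$ is replaced by a factor logarithmic in the dimension, and this order is sharp.

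## 1 Introduction

Many reconstruction tasks reduce to the regularized least squares problem

$$\underset{x\in\mathbb R^N}{\text{minimize}}\quad F(x):=\tfrac12\|Ax-b\|^2+g(x),\tag{1}$$

where $g$ is convex, the operator $A$ is fixed, and the observation $b$ changes from one instance to the next. The proximal gradient (PG) method solves (1) with cheap iterations, whose number depends strongly on the metric.

Suzuki and Ono (2026) recently introduced LVM, in which a network chooses diagonal metrics that depend on the instance and on the iteration. A spectral rescaling makes PG converge whatever the network outputs. Their analysis does not say how much speed is attainable under this rescaling. Table 1 gives our answer.

**Table 1.** Largest speedup over the best fixed diagonal metric for ill-conditioned injective least squares (Theorem 3.5). Here $\chi=t\coth t$ with $t=\frac14\ln(1/\varepsilon)$.

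| Metric sequence | Shared by all instances | Specific to each instance |
|---|:-:|:-:|
| Fixed | $1$ | $\pi/2$ |
| Interpolated, $1\ll m\ll\kappa$ | $\chi$ | $(\pi/2)\,\chi$ |
| Switched at every iteration | $\chi/(1-\rho)$ | $(\pi/2)\,\chi/(1-\rho)$ |

### 1.1 Related Work

**Optimal Diagonal Preconditioning.** The best condition number attainable by diagonal scaling has been studied since Forsythe and Straus (1955), and it can be computed by semidefinite programming (Jambulapati et al., 2020; Qu et al., 2022). Kunstner et al. (2023) and Gao et al. (2024) give adaptive methods that compete with the best fixed scaling. Kunstner et al. also show that, at a single iterate, another diagonal metric can make $N$ times as much progress as the optimal one. We ask by how much the optimal metric can be beaten over a whole run.

**Learned Metrics.** LVM builds on variable metric convergence theory (Combettes and Vũ, 2014). Without such constraints, an instance-specific diagonal matrix generically reaches the minimizer in one step (Fahy et al., 2024, Proposition 3.1). Any limit on the speedup is therefore a cost of the convergence guarantee.

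**Lower Bounds and Over-Relaxation.** Lower bounds on selected hard functions are known for stationary methods with diagonal matrices (Arjevani et al., 2015), greedy coordinate descent (Stich et al., 2017), and predetermined scalar stepsizes (Ma and Chen, 2026). Tu et al. (2017) treat every matrix, for block Gauss–Seidel with a fixed sampling distribution. Our bounds hold for every injective operator against metrics chosen with knowledge of the solution. In the other direction, the factor $1/(1-\rho)$ on its own is the classical gain of two-block successive over-relaxation (Young, 1954). We show that no operator permits a larger gain beyond the other two factors, and that all three can be attained together.

### 1.2 Contributions

The ablation study of Suzuki and Ono suggests that adaptation to the instance and variation over the iterations both help. This leads to our question. *Under the spectral rescaling, how much can each adaptation gain over the best fixed diagonal metric, even with a perfect generator?* We answer it as follows.

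- We show that every injective operator has a single observation that is slow for all admissible diagonal metrics. From it we derive explicit iteration bounds in terms of $\kappa$, $\rho$, and $m$ (Section 3.1).
- We construct operators that attain these bounds asymptotically, which determines every entry of Table 1 (Section 3.2).
- We show that injectivity is necessary for a dimension-free answer. Without it, the largest gain from adapting to the instance is of order $\ln N$ (Section 3.3).

To our knowledge, these are the first sharp bounds on the advantage of variable diagonal metrics over the optimal fixed one.

## 2 Preliminaries

All spaces are Euclidean, with inner product $\langle\cdot\mid\cdot\rangle$, and $\|x\|_P^2:=\langle x\mid Px\rangle$ for $P\succeq0$. A *metric* is a positive definite diagonal matrix. The columns $a_1,\dots,a_N$ of $A$ are assumed nonzero. We fix $\rho,\varepsilon\in(0,1)$ and set

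$$r:=\sqrt\varepsilon,\qquad \ell:=\ln(1/r),\qquad \chi:=\frac{\ell}{2}\coth\frac{\ell}{2}.$$

Note that $\tanh(\ell/2)=(1-r)/(1+r)$.

### 2.1 PG with Learned Variable Metrics

Starting from $x_0=0$, PG with metrics $\{P_n\}$ iterates

$$x_{n+1}=\operatorname*{arg\,min}_x\ g(x)+\tfrac12\|x-x_n+P_nA^*(Ax_n-b)\|^2_{P_n^{-1}}.\tag{2}$$

We call a metric $P$ *admissible* if $\|AP^{1/2}\|^2\le2\rho$, or equivalently $A^*A\preceq2\rho P^{-1}$. We call it *rescaled* if $\|AP^{1/2}\|^2=2\rho$. Given $m\ge2$ representative metrics $P_{\langle j\rangle}$ and a constant $c>0$, LVM uses

$$P_n^{-1}=\sum_{j=1}^m\psi_j(s_n)P_{\langle j\rangle}^{-1},\qquad s_n:=\frac n{n+c},\qquad\psi_j(s):=\max\{1-(m-1)|s-\sigma_j|,0\},\tag{3}$$

where $\sigma_j:=(j-1)/(m-1)$. If every $P_{\langle j\rangle}$ is admissible, then so is every $P_n$.

Let $\mathcal C_1$ be the set of constant admissible sequences, and let $\mathcal C_\infty$ be the set of all admissible sequences. For $2\le m<\infty$, let $\mathcal C_m$ be the set of sequences (3) with admissible representative metrics and any $c>0$. LVM itself uses only rescaled representative metrics. So do our constructions, and the results are the same under either convention.

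### 2.2 Iteration Counts and the Baseline

As in the experiments of Suzuki and Ono, accuracy is measured by $\mathcal G_n:=(F(x_n)-F^\star)/(F(x_0)-F^\star)$, where $F^\star:=\min F$. We set $\mathcal G_n:=0$ if $x_0$ is optimal. For $1\le m\le\infty$, we define two counts.

- The *shared* count $n_m^{\rm sh}(A)$ is the least $n$ such that one sequence in $\mathcal C_m$ gives $\mathcal G_n\le\varepsilon$ for every $b$.
- The *specific* count $n_m^{\rm sp}(A)$ is the least $n$ such that, for every $b$, some sequence in $\mathcal C_m$ gives $\mathcal G_n\le\varepsilon$.

Thus $n^{\rm sp}_m$ describes LVM with the best possible generator, and $n_1^{\rm sh}$ describes the best fixed diagonal preconditioner.

Let $\kappa(A)$ be the infimum, over all metrics $P$, of the condition number of $APA^*$ on $\operatorname{ran}A$. For injective $A$, this is the usual optimal condition number of $P^{1/2}A^*AP^{1/2}$, and the infimum is attained.

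**Proposition 2.1** (Taylor et al., 2018, Theorem 3.3). *Let $f$ be $L$-smooth and $\alpha$-strongly convex with $L\le2$, and let $g$ be proper, closed, and convex. One PG step with unit stepsize multiplies the objective gap of $f+g$ by at most $\max\{|1-L|,|1-\alpha|\}^2$.*

Let $A$ be injective with $\kappa(A)\ge\rho/(1-\rho)$, and let $P$ be an optimal rescaled metric. In the variable $P^{-1/2}x$, Proposition 2.1 applies with $L=2\rho$ and $\alpha=2\rho/\kappa(A)$. Hence

$$n_1^{\rm sh}(A)\le\left\lceil\frac{\kappa(A)\,\ell}{2\rho}\right\rceil.\tag{4}$$

## 3 Limits on the Acceleration by LVM

We write $\bullet$ for either ${\rm sh}$ or ${\rm sp}$, and set $\theta_{\rm sh}:=1$ and $\theta_{\rm sp}:=\pi/2$. Section 3.1 bounds $n_m^\bullet$ from below, and Section 3.2 shows that the bounds are asymptotically sharp.

### 3.1 Iteration Bounds for Every Operator

For $g=0$ and a solution $x^\star$, the residual $e_n:=A(x^\star-x_n)$ satisfies

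$$e_{n+1}=(\mathrm{Id}-M_n)e_n,\qquad M_n:=AP_nA^*,\qquad\mathcal G_n=\|e_n\|^2/\|e_0\|^2,\tag{5}$$

and $e_0$ ranges over $\operatorname{ran}A$. To treat several instances at once, we also let (5) act on matrices whose columns lie in $\operatorname{ran}A$, with the Frobenius inner product. We call such a vector or matrix $v$ *$\lambda$-slow* if

$$\|v\|=1\qquad\text{and}\qquad\|A^*v\|_P^2\le\lambda\quad\text{for every admissible }P.$$

The first proposition is proved in Appendix A.

**Proposition 3.1.** *The following hold.*

*(a) Every $A$ has a $(2\rho/\kappa(A))$-slow matrix.*

*(b) Every injective $A$ has a $(\pi\rho/\kappa(A))$-slow vector.*

A slow initial residual does not by itself give an exponential lower bound, because varying metrics can turn the residual toward fast directions. The second proposition limits how quickly they can do so. It is proved in Appendix B.

**Proposition 3.2.** *Let $v$ be $\lambda$-slow, and let $\{e_n\}$ follow (5) with admissible metrics. Then*

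$$\langle v\mid e_0-e_n\rangle\le\Gamma_n\sqrt{\tfrac\lambda2\bigl(\|e_0\|^2-\|e_n\|^2\bigr)}\tag{6}$$

*holds with*

*(a) $\Gamma_n=\sqrt{n/(1-\rho)}$ for every sequence in $\mathcal C_\infty$;*

*(b) $\Gamma_n=\sqrt n+\sqrt{m/(1-\rho)}$ for every sequence in $\mathcal C_m$, where $2\le m<\infty$.*

Claim (b) depends neither on $c$ nor on the ratios between the representative metrics. The two propositions give the following bounds, whose proof is also in Appendix B.

**Theorem 3.3** (Iteration bounds). *Let $A$ be injective, and let $g$ be convex and Lipschitz continuous, e.g., zero or a positive multiple of $\|\cdot\|_1$. Set*

$$\lambda:=\frac{2\rho\,\theta_\bullet}{\kappa(A)},\qquad\bar n:=\frac2\lambda\tanh\frac\ell2.$$

*Then the following hold.*

*(a) If $\lambda<1$, then $n_1^\bullet(A)\ge\ell/|\ln(1-\lambda)|$.*

*(b) For $2\le m<\infty$, $\ \sqrt{n_m^\bullet(A)}\ge\sqrt{\bar n}-\sqrt{m/(1-\rho)}$.*

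*(c) $n_\infty^\bullet(A)\ge(1-\rho)\bar n$.*

In particular, at a fixed margin $\rho$, no training can improve the linear dependence on $\kappa(A)$.

### 3.2 Attainment and the Exact Speedups

The next proposition is proved in Appendices C and D.

**Proposition 3.4.** *Let $g=0$. In each case below, there exist invertible matrices $A_\mu$ $(\mu>0)$ of a fixed size, with $\kappa(A_\mu)\ge1/\mu$, that have the stated property.*

*(a) If $T>\ell/\theta_\bullet$, then $n_1^\bullet(A_\mu)\le T/(2\rho\mu)$ for all small $\mu$.*

*(b) If $T>2\tanh(\ell/2)/\theta_\bullet$, then, for each sufficiently large $m$, $n_m^\bullet(A_\mu)\le T/(2\rho\mu)$ for all small $\mu$.*

*(c) If $T>2\tanh(\ell/2)/\theta_\bullet$, then $n_\infty^\bullet(A_\mu)\le(1-\rho)T/(2\rho\mu)$ for all small $\mu$. The same bound holds for $n_m^\bullet(A_\mu)$ with some $m=O(1/\mu)$.*

The construction combines three mechanisms, one for each factor.

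- **Adaptation to the instance.** On our operators, admissibility is essentially a budget on the trace of the metric. A specific metric divides this budget in proportion to the absolute entries of the error. When these entries are distributed like a Gaussian variable $\xi$, the gain is $\mathbb E\xi^2/(\mathbb E|\xi|)^2=\pi/2$.
- **Slow variation.** Under a fixed metric, the slow component of the error decays exponentially. A varying metric can lead the error along a semicircle through an auxiliary direction, so that the slow component decreases at constant speed. This gains $\chi$.
- **Switching.** Alternating between two halves of the coordinates is an over-relaxation, and it gains $1/(1-\rho)$.

For $g=0$, we define the largest speedup by

$$S_m^\bullet:=\lim_{\kappa_0\to\infty}\ \sup\left\{\frac{n_1^{\rm sh}(A)}{n_m^\bullet(A)}\ \middle|\ A\text{ injective, of any size, }\kappa(A)\ge\kappa_0\right\}.$$

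Theorem 3.3 and Proposition 3.4 together yield our main result (see Appendix D).

**Theorem 3.5** (Exact speedups). *For all $\rho,\varepsilon\in(0,1)$,*

$$S_1^\bullet=\theta_\bullet,\qquad\sup_{m<\infty}S_m^\bullet=\lim_{m\to\infty}S_m^\bullet=\theta_\bullet\,\chi,\qquad S_\infty^\bullet=\frac{\theta_\bullet\,\chi}{1-\rho}.$$

The limit of $S_m^\bullet$ is thus strictly smaller than $S_\infty^\bullet$. By Theorem 3.3 (b), the asymptotic bound $\theta_\bullet\chi$ persists whenever $m=o(\kappa)$. By Proposition 3.4 (c), $m=O(\kappa)$ suffices to approach $S_\infty^\bullet$. For Lipschitz continuous $g$, all three values remain upper bounds, by (4) and Theorem 3.3.

### 3.3 Noninjective Operators

Operators such as the one in inpainting have a kernel. For such operators, adapting to the instance can gain more. The proof is in Appendix E.

**Proposition 3.6.** *Let $g=0$.*

*(a) Theorem 3.3 holds without injectivity if $\theta_{\rm sp}$ is replaced by $2+2\ln N$.*

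*(b) For every $k\ge1$, there exist matrices $A_\mu$ with $N\le2(9/r)^k$ columns and $\kappa(A_\mu)\ge k/\mu$ such that*

$$\liminf_{\mu\to0}\frac{n_1^{\rm sh}(A_\mu)}{n_1^{\rm sp}(A_\mu)}\ge\frac{k\ell}{\ell+\ln4}.$$

For fixed $\varepsilon$, the largest gain is therefore of order $\ln N$.

## 4 Numerical Values

Table 2 evaluates Theorem 3.5 at the margin and tolerances used by Suzuki and Ono.

**Table 2.** Largest speedups of instance-specific metrics for $\rho=0.95$.

| Metric sequence | $\varepsilon=10^{-3}$ | $10^{-4}$ | $10^{-5}$ | $10^{-6}$ |
|---|:-:|:-:|:-:|:-:|
| Fixed | 1.57 | 1.57 | 1.57 | 1.57 |
| Interpolated | 2.89 | 3.69 | 4.55 | 5.44 |
| Switched | 57.8 | 73.8 | 91.0 | 108.7 |

Theorem 3.3 also applies at finite $\kappa$. For their choice $m=5$, with $\varepsilon=10^{-6}$, it limits the speedup to $5.58$ on every injective operator with $\kappa(A)=10^6$.

These values concern the worst observation and the optimal fixed metric. They do not bound the gain on a restricted family of observations, such as natural images, or the gain over a scalar stepsize.

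## 5 Conclusion

We determined the largest worst-case speedup of spectrally rescaled diagonal metrics over the best fixed one. It splits into exact factors for adaptation to the instance, slow variation, and switching. A few interpolated metrics cannot provide the last factor, which equals $20$ at $\rho=0.95$. This suggests adding basis functions that alternate with the parity of the iteration over a finite horizon. The value of $S_m^\bullet$ at a given finite $m\ge2$, and the analogous limits for primal-dual methods, remain open.

## References

Y. Arjevani, S. Shalev-Shwartz, and O. Shamir. On lower and upper bounds for smooth and strongly convex optimization problems. arXiv:1503.06833, 2015.

C. H. Bennett, E. Bernstein, G. Brassard, and U. Vazirani. Strengths and weaknesses of quantum computing. *SIAM J. Comput.*, 26, 1997.

P. L. Combettes and B. C. Vũ. Variable metric forward–backward splitting with applications to monotone inclusions in duality. *Optimization*, 63, 2014.

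P. Fahy, M. Golbabaee, and M. J. Ehrhardt. Greedy learning to optimize with convergence guarantees. arXiv:2406.00260, 2024.

G. E. Forsythe and E. G. Straus. On best conditioned matrices. *Proc. Amer. Math. Soc.*, 6, 1955.

W. Gao, Y.-C. Chu, Y. Ye, and M. Udell. Gradient methods with online scaling. arXiv:2411.01803, 2024.

A. Grothendieck. Résumé de la théorie métrique des produits tensoriels topologiques. *Bol. Soc. Mat. São Paulo*, 8, 1956.

A. Jambulapati, J. Li, C. Musco, A. Sidford, and K. Tian. Fast and near-optimal diagonal preconditioning. arXiv:2008.01722, 2020.

F. Kunstner, V. S. Portella, M. Schmidt, and N. Harvey. Searching for optimal per-coordinate step-sizes with multidimensional backtracking. arXiv:2306.02527, 2023.

J. Ma and Y. Chen. A lower bound for stepsize-based acceleration of gradient descent. arXiv:2608.10418, 2026.

Yu. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. *Optim. Methods Softw.*, 9, 1998.

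G. A. Pavliotis and A. M. Stuart. *Multiscale Methods: Averaging and Homogenization*. Springer, 2008.

Z. Qu, W. Gao, O. Hinder, Y. Ye, and Z. Zhou. Optimal diagonal preconditioning. arXiv:2209.00809, 2022.

R. E. Rietz. A proof of the Grothendieck inequality. *Israel J. Math.*, 19, 1974.

S. U. Stich, A. Raj, and M. Jaggi. Approximate steepest coordinate descent. arXiv:1706.08427, 2017.

Y. Suzuki and S. Ono. Learning variable metrics for convergent proximal splitting algorithms. arXiv:2610.22204, 2026.

A. B. Taylor, J. M. Hendrickx, and F. Glineur. Exact worst-case convergence rates of the proximal gradient method for composite convex minimization. *J. Optim. Theory Appl.*, 178, 2018.

S. Tu, S. Venkataraman, A. C. Wilson, A. Gittens, M. I. Jordan, and B. Recht. Breaking locality accelerates block Gauss–Seidel. arXiv:1701.03863, 2017.

D. Young. Iterative methods for solving partial difference equations of elliptic type. *Trans. Amer. Math. Soc.*, 76, 1954.

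## A Existence of Slow Residuals

We prove Proposition 3.1. Claim (a) is semidefinite duality. Claim (b) uses the Gaussian sign rounding behind the $\pi/2$ inequality of Grothendieck (1956), Rietz (1974), and Nesterov (1998).

*Proof of Proposition 3.1.* (a) Write $\kappa=\kappa(A)$. The closure $\mathcal D$ of the admissible metrics consists of the diagonal $P\succeq0$ with $APA^*\preceq2\rho\,\mathrm{Id}$, and it is compact and convex. Let $X$ range over the positive semidefinite operators on $\operatorname{ran}A$ with trace one. By the definition of $\kappa$ and the minimax theorem,

$$\frac{2\rho}\kappa=\max_{P\in\mathcal D}\min_X\operatorname{tr}(XAPA^*)=\min_X\max_{P\in\mathcal D}\operatorname{tr}(XAPA^*).$$

Fix a minimizer $X$ of the right-hand side, and set $\nu_i:=\|a_i\|_X$. Then

$$\|A^*X^{1/2}\|_P^2=\sum_{i=1}^NP_{ii}\nu_i^2\le\frac{2\rho}\kappa\qquad\text{for every }P\in\mathcal D.\tag{7}$$

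Hence $X^{1/2}$ is the required matrix.

(b) Let $\xi$ be a centered Gaussian vector in $\operatorname{ran}A$ with covariance $X$. Since $A$ is injective, its columns form a basis of $\operatorname{ran}A$. Hence there is a unique random $w\in\operatorname{ran}A$ such that

$$\langle a_i\mid w\rangle=\nu_i\operatorname{sign}\langle a_i\mid\xi\rangle\qquad(1\le i\le N).$$

By (7), every realization satisfies $\|A^*w\|_P^2\le2\rho/\kappa$ for all admissible $P$.

If $\nu_i>0$, the conditional mean of $\xi$ given $\langle a_i\mid\xi\rangle$ is $\nu_i^{-2}\langle a_i\mid\xi\rangle Xa_i$. Therefore

$$\mathbb E\bigl[\langle a_i\mid w\rangle\,\xi\bigr]=\sqrt{2/\pi}\,Xa_i.$$

If $\nu_i=0$, both sides vanish. Since the $a_i$ span $\operatorname{ran}A$, we obtain $\mathbb E[\xi w^*]=\sqrt{2/\pi}\,X$. Taking traces and using $\mathbb E\|\xi\|^2=1$ gives

$$\sqrt{2/\pi}=\mathbb E\langle w\mid\xi\rangle\le(\mathbb E\|w\|^2)^{1/2}.$$

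Some realization thus has $\|w\|^2\ge2/\pi$, and $w/\|w\|$ is $(\pi\rho/\kappa)$-slow. ∎

## B Proofs of the Iteration Bounds

We prove Proposition 3.2 and Theorem 3.3. Following one nearly invariant vector resembles the hybrid argument of Bennett et al. (1997), and bounding displacement by dissipation is standard for gradient flows. The dependence on $m$ comes from a summation by parts.

**Notation.** Set $D:=\|e_0\|^2-\|e_n\|^2$ and $Q_k:=2M_k-M_k^2$. Since $0\preceq M_k\preceq2\rho\,\mathrm{Id}$, we have

$$2(1-\rho)M_k\preceq Q_k\preceq2M_k,\qquad\sum_{k<n}\|e_k\|_{Q_k}^2=D,\qquad\sum_{k<n}\|e_k\|_{M_k}^2\le\frac D{2(1-\rho)}.\tag{8}$$

*Proof of Proposition 3.2.* (a) By the Cauchy–Schwarz inequality and (8),

$$\langle v\mid e_0-e_n\rangle=\sum_{k<n}\langle v\mid M_ke_k\rangle\le\sqrt{n\lambda}\,\sqrt{\frac D{2(1-\rho)}}.$$

(b) Only $P_0,\dots,P_{n-1}$ affect $e_n$, so within this proof we set $P_{-1}:=P_n:=0$. Then

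$$\begin{aligned}2(e_0-e_n)&=\sum_{k<n}M_k(e_k+e_{k+1})+\sum_{k<n}M_k(e_k-e_{k+1})\\&=\sum_{k<n}Q_ke_k+\sum_{k=0}^nA(P_k-P_{k-1})A^*e_k.\end{aligned}\tag{9}$$

By (8), the inner product of $v$ with $\sum_{k<n}Q_ke_k$ is at most $\sqrt{2n\lambda D}$.

For the last sum, let $\Delta_k:=|P_k-P_{k-1}|$, taken entrywise. Fix a coordinate, and let $p_1,\dots,p_m$ be its entries in the representative metrics. By (3), its interpolated entry is a monotone function of $s$ on each $[\sigma_j,\sigma_{j+1}]$. Since $\{s_k\}$ is increasing, the corresponding entry of $\sum_{k=0}^n\Delta_k$ is at most

$$p_1+\sum_{j<m}|p_{j+1}-p_j|+p_m\le2\sum_{j=1}^mp_j.$$

Hence

$$\sum_{k=0}^n\|A^*v\|^2_{\Delta_k}\le2\sum_{j=1}^m\|A^*v\|^2_{P_{\langle j\rangle}}\le2m\lambda.$$

Moreover, $\Delta_k\preceq P_k+P_{k-1}$ and $(\mathrm{Id}-M_k)M_k(\mathrm{Id}-M_k)\preceq M_k$. Together with (8), these give

$$\sum_{k=0}^n\|A^*e_k\|^2_{\Delta_k}\le\sum_{k<n}\bigl(\|e_k\|_{M_k}^2+\|e_{k+1}\|^2_{M_k}\bigr)\le\frac D{1-\rho}.$$

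By the Cauchy–Schwarz inequality, the inner product of $v$ with the last sum in (9) is at most $\sqrt{2m\lambda D/(1-\rho)}$. Adding the two bounds and dividing by two gives (6). ∎

*Proof of Theorem 3.3.* First let $g=0$. Take the $\lambda$-slow $v$ from Proposition 3.1, which is a matrix if $\bullet={\rm sh}$ and a vector if $\bullet={\rm sp}$. Set $e_0:=v$ and $n:=n_m^\bullet(A)$. By the definition of $n$, some sequence in $\mathcal C_m$ gives $r_n:=\|e_n\|\le r$. In the shared case, this follows by applying the same sequence to each column.

(a) For constant $M_n=M$, Jensen's inequality for the spectral measure of $v$ gives

$$r_n^2=\langle v\mid(\mathrm{Id}-M)^{2n}v\rangle\ge(1-\|v\|_M^2)^{2n}\ge(1-\lambda)^{2n},$$

which proves the claim.

(b), (c) Since $\langle v\mid e_0-e_n\rangle\ge1-r_n$, squaring (6) gives

$$\frac\lambda2\Gamma_n^2\ge\frac{1-r_n}{1+r_n}\ge\frac{1-r}{1+r}=\tanh\frac\ell2.$$

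Thus $\Gamma_n^2\ge\bar n$, which is the claim in both cases.

Now let $g$ be Lipschitz continuous, and let $n$ be the count for this $g$. Take a unit vector $e_0\in\operatorname{ran}A$ and the observation $b=te_0$ with $t\to\infty$. The estimates below are uniform in $e_0$ and in the admissible sequence. The optimality condition of (2) gives

$$b-Ax_{k+1}=(\mathrm{Id}-M_k)(b-Ax_k)+AP_ku_k\qquad\text{with }u_k\in\partial g(x_{k+1}).$$

The vectors $AP_ku_k$ are bounded and $\|\mathrm{Id}-M_k\|\le1$. Hence $b-Ax_n=te_n+O(1)$, where $e_n$ follows (5).

By injectivity, $x_n=O(t)$, so $F(x_n)=\frac12t^2\|e_n\|^2+O(t)$. The minimizer satisfies $A^*(b-Ax^\star)\in\partial g(x^\star)$, so $b-Ax^\star=O(1)$ and $F^\star=O(t)$. It follows that $\mathcal G_n=\|e_n\|^2+O(1/t)$.

Therefore $n$ iterations also suffice for $g=0$ at every tolerance larger than $\varepsilon$. The bounds are continuous in $\varepsilon$, and so they hold for $n$. ∎

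## C A Reduced Control Problem

This section solves a continuous-time problem, which Appendix D converts into operators and metrics.

**Notation.** A *frame* is a matrix $V$ with $q$ columns and rows $v_1,\dots,v_I$ such that, for some $k\le q$, all columns after the $k$th vanish and $\sum_i\|v_i\|=\sqrt k$. A *direction* is a nonzero $d\in\mathbb R^q$ with $\|Vd\|_1<1$.

A *program* is a finite list of phases $(d_1,t_1),\dots,(d_J,t_J)$, where the $d_j$ are directions and $t_j>0$. Its duration is $\sum_jt_j$, and its map is

$$\Phi:=\exp(-t_Jd_Jd_J^*)\cdots\exp(-t_1d_1d_1^*).$$

Each factor has norm at most one. A *plan of duration $T$* is a frame together with finitely many programs of duration $T$ whose maps satisfy

$$\max_{\|z\|\le1}\ \min_\Phi\|\Phi z\|<r.\tag{10}$$

**Auxiliary lemmas.** The first lemma is Grothendieck's example for the sharpness of $\pi/2$.

**Lemma C.1.** *For $0<\vartheta<\theta_\bullet$, there is a frame with $q=k$ such that $\vartheta\|Vy\|_1^2<1$ for every unit $y\in\mathbb R^k$. If $\bullet={\rm sh}$, one can take $k=1$.*

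*Proof.* If $\vartheta<1$, take $V=(1)$. Otherwise, let $u$ be uniform on the unit sphere of $\mathbb R^k$. The number $c_k:=\sqrt k\,\mathbb E|\langle u\mid y\rangle|$ does not depend on the unit vector $y$, and $c_k\to\sqrt{2/\pi}$ as $k\to\infty$.

Partition the sphere into finitely many cells of diameter at most $\eta$. Let $v_i$ be a point of the $i$th cell, multiplied by $\sqrt k$ times the probability of that cell. Then $\sum_i\|v_i\|=\sqrt k$ and $\|Vy\|_1\le c_k+\eta\sqrt k$. Choose $k$ large and then $\eta$ small. ∎

The second lemma describes the motion along a semicircle.

**Lemma C.2.** *Let $r_0\in(0,1)$ and $T_0>2(1-r_0)/(1+r_0)$. There exist $u_j=(1,\zeta_j)\in\mathbb R^2$ and $t_j>0$ for $1\le j\le J$, with $\sum_jt_j<T_0$, such that $\exp(-t_Ju_Ju_J^*)\cdots\exp(-t_1u_1u_1^*)$ maps $(1,0)$ to $(r_0,0)$.*

*Proof.* Set $a:=(1+r_0)/2$, $a':=(1-r_0)/2$, $h:=\pi/(2J)$, and $\phi_j:=(2j-1)h$. The points

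$$w_j:=(a+a'\cos2jh,\ a'\sin2jh)\qquad(0\le j\le J)$$

lead from $(1,0)$ to $(r_0,0)$. We have $w_{j-1}-w_j=l_ju_j$, where

$$u_j:=(1,-\cot\phi_j),\qquad l_j:=2a'\sin h\sin\phi_j,\qquad\sum_jl_j=1-r_0.$$

On the segment from $w_{j-1}$ to $w_j$,

$$\langle u_j\mid w\rangle\ge\langle u_j\mid w_j\rangle=a-a'\frac{\sin h}{\sin\phi_j}\ge r_0.$$

The flow $\dot w=-\langle u_j\mid w\rangle u_j$ therefore traverses this segment in a time

$$t_j\le\frac{l_j}{a-a'\sin h/\sin\phi_j}\le\frac{l_j}a+\frac{2a'^2\sin^2h}{ar_0}.$$

Summing gives $\sum_jt_j\le(1-r_0)/a+O(1/J)$, which is less than $T_0$ for large $J$. ∎

**Lemma C.3.** *A plan of duration $T$ exists in each of the following cases, and it has a single program if $\bullet={\rm sh}$.*

*(a) $T>\ell/\theta_\bullet$. Here every program has one phase.*

*(b) $T>2\tanh(\ell/2)/\theta_\bullet$.*

*Proof.* Choose $\vartheta\in(0,\theta_\bullet)$ so that the hypothesis still holds with $\vartheta$ in place of $\theta_\bullet$, and take $V$ from Lemma C.1. For $\eta>0$, let $\mathcal N$ be a finite set of unit vectors such that every point of the unit ball of $\mathbb R^k$ is within $\eta$ of some $\alpha y$ with $y\in\mathcal N$ and $|\alpha|\le1$. For $k=1$, take $\mathcal N=\{1\}$. We use one program for each $y\in\mathcal N$.

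(a) Use the phase $(\sqrt\vartheta\,y,T)$. The left-hand side of (10) is at most $e^{-\vartheta T}+\eta$, which is less than $r$ for small $\eta$.

(b) Append a zero column to $V$, so that $q=k+1$. Choose $r_0<r$ such that Lemma C.2 applies with $T_0=\vartheta T$, and set $t_0:=T-\sum_jt_j/\vartheta>0$.

Every nonzero multiple of the last coordinate vector is a direction. An initial phase of duration $t_0$ can thus multiply the last coordinate by a factor at most $\eta$. Follow it with the phases $(\sqrt\vartheta\,(y,\zeta_j),\,t_j/\vartheta)$, which map $(y,0)$ to $(r_0y,0)$. The left-hand side of (10) is then at most $r_0+2\eta$, which is less than $r$ for small $\eta$. ∎

## D Realization by Diagonal Metrics

We prove Proposition 3.4 and Theorem 3.5.

**Notation.** Let $U$ be an injective matrix with pseudoinverse $U^+$, and let $K\succeq0$ have kernel $\operatorname{ran}U$. Set

$$G:=(U^+)^*U^+,\qquad H_\mu:=K+\mu G,\qquad A_\mu:=H_\mu^{1/2},\qquad|x|_\mu^2:=\mu^{-1}\|x\|_{H_\mu}^2=\mu^{-1}\|x\|_K^2+\|U^+x\|^2.$$

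For $\mu>0$, the matrix $A_\mu$ is invertible. For $g=0$, iteration $n$ multiplies $x_n-x^\star$ by $\mathrm{Id}-P_nH_\mu$, which is nonexpansive in $|\cdot|_\mu$ when $P_n$ is admissible. Moreover, $\mathcal G_n=|x_n-x^\star|_\mu^2/|x_0-x^\star|_\mu^2$.

**Auxiliary lemma.** The following lemma identifies the limit $\mu\to0$ by the usual corrector method of averaging (see Pavliotis and Stuart, 2008).

**Lemma D.1.** *Let $R(t)$, $0\le t\le\tau$, be a right-continuous, piecewise Lipschitz matrix function such that $R(t)$ and $U^*R(t)U$ have bounded inverses. Let $\Psi$ be the time-$\tau$ map of*

$$U^*R(t)U\dot z=-z.\tag{11}$$

*For $0\le n<n_\mu:=\lfloor\tau/\mu\rfloor$, let $C_n:=\mathrm{Id}-R_{n,\mu}^{-1}H_\mu$. Assume the following.*

*(i) $R_{n,\mu}=R(\mu n)+O(\mu)$ uniformly in $n$.*

*(ii) Every $C_n$ is nonexpansive in $|\cdot|_\mu$.*

*(iii) $K^{1/2}(\mathrm{Id}-R(0)^{-1}K)^j\to0$ as $j\to\infty$.*

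*Then, as $\mu\to0$, uniformly over $|x|_\mu\le1$,*

$$|C_{n_\mu-1}\cdots C_0x|_\mu\le\|\Psi U^+x\|+o(1).$$

*Proof.* Write $x=Uz_0+\sqrt\mu\,y$ with $y\perp\operatorname{ran}U$. Then $\|z_0\|^2+\|y\|_K^2\le1$, so $z_0$ and $y$ are bounded. We treat the two terms separately.

For fixed $j$, assumption (i) gives, uniformly in $y$,

$$|C_{j-1}\cdots C_0\sqrt\mu\,y|_\mu=\|C_{j-1}\cdots C_0y\|_{H_\mu}\to\|(\mathrm{Id}-R(0)^{-1}K)^jy\|_K.$$

By (iii), the limit is arbitrarily small for large $j$. By (ii), later steps do not increase the norm. Hence this term contributes $o(1)$.

Let $z(t)$ solve (11) with $z(0)=z_0$. Since $U^*GU=\mathrm{Id}$, the vector $RU\dot z+GUz$ is orthogonal to $\operatorname{ran}U=\ker K$. Hence $w:=-K^+(RU\dot z+GUz)$ is bounded and piecewise Lipschitz, and it satisfies $Kw+GUz=-RU\dot z$.

Set $\hat x_n:=Uz(\mu n)+\mu w(\mu n)$. Then $H_\mu\hat x_n=-\mu R(\mu n)U\dot z(\mu n)+O(\mu^2)$, and (i) gives

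$$C_n\hat x_n=\hat x_n+\mu U\dot z(\mu n)+O(\mu^2).$$

Thus $C_n\hat x_n-\hat x_{n+1}=O(\mu^2)$, except at the boundedly many steps that meet a break point of $R$, where it is $O(\mu)$. These errors, together with $\hat x_0-Uz_0$, have Euclidean norms that sum to $O(\mu)$. Their $|\cdot|_\mu$-norms therefore sum to $O(\sqrt\mu)$. By (ii),

$$|C_{n_\mu-1}\cdots C_0Uz_0|_\mu\le|\hat x_{n_\mu}|_\mu+O(\sqrt\mu)=\|\Psi z_0\|+O(\sqrt\mu).\qquad∎$$

*Proof of Proposition 3.4.* Take the plan from Lemma C.3 (a) for claim (a), and from Lemma C.3 (b) for claims (b) and (c). Set $\omega:=0$ for (a) and (b), and $\omega:=\rho$ for (c). Below, $d$ ranges over the finitely many directions used in the plan. We choose parameters $\Lambda$, $\delta$, $m$, and $\mu$ in this order.

**Step 1: Reduced metrics.** Let $\epsilon_i^d\in\{\pm1\}$ be a sign of $\langle v_i\mid d\rangle$, and set $h_d:=\sum_i\epsilon_i^dv_i$, so that $\langle h_d\mid d\rangle=\|Vd\|_1$. For a positive probability vector $p^d$, set

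$$W_d:=V^*\operatorname{Diag}(p^d)^{-1}V-\omega h_dh_d^*.$$

This matrix is positive semidefinite by the Cauchy–Schwarz inequality. The infimum of $\sum_i\langle v_i\mid d\rangle^2/p_i^d$ over $p^d$ is $\|Vd\|_1^2<1$. We can therefore fix $p^d$ so that $\|d\|^2_{W_d}<1-\omega$.

Let $\Pi_d$ be the orthogonal projection onto $d^\perp$, and set $B_d:=\beta_d\,\mathrm{Id}+\Lambda\Pi_d$, where $\beta_d>0$ is determined by $\|d\|^2_{W_d+B_d}=1-\omega$. Block inversion gives

$$(W_d+B_d)^{-1}\to\frac{dd^*}{1-\omega}\qquad(\Lambda\to\infty).\tag{12}$$

**Step 2: The operator.** Let $\widehat V$ be $V$ with all the blocks $\delta B_d^{1/2}$ appended as additional rows. With $\mathbf 1$ denoting the all-ones vector, set

$$U:=\frac12\begin{pmatrix}\widehat V\\-\widehat V\end{pmatrix},\qquad K:=\mathbf 1\mathbf 1^*+\delta(\mathrm{Id}-UU^+).$$

We index the coordinates by $(i,\pm1)$, where $i$ is a row of $\widehat V$. The matrix $U$ is injective and $U^*\mathbf 1=0$, so $\ker K=\operatorname{ran}U$. For every diagonal $P\succeq0$,

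$$\operatorname{tr}P\le\|K^{1/2}P^{1/2}\|^2\le(1+\delta)\operatorname{tr}P.\tag{13}$$

To bound $\kappa(A_\mu)$, let $P$ be a metric with trace one. By (13), the largest eigenvalue of $P^{1/2}H_\mu P^{1/2}$ is at least one. The first $k$ columns $U_1,\dots,U_k$ of $U$ satisfy $\|U_l\|^2_{H_\mu}=\mu$. By the Cauchy–Schwarz inequality,

$$\sum_{l=1}^k\|U_l\|^2_{P^{-1}}\ge\sum_{i\le I}\sum_\pm\frac{\|v_i\|^2}{4P_{(i,\pm1)}}\ge\Bigl(\sum_{i\le I}\|v_i\|\Bigr)^2=k.$$

Some $l$ thus has $\|U_l\|^2_{P^{-1}}\ge1$, and the smallest eigenvalue is at most $\mu$. Hence $\kappa(A_\mu)\ge1/\mu$.

**Step 3: The metrics.** Extend $p^d$ to a vector $\hat p^d$, with the value $\delta^2$ on the rows of the block $\delta B_d^{1/2}$ and the value $\delta$ on the other appended rows. Set $\widetilde P_d:=\operatorname{Diag}(\hat p^d,\hat p^d)$. For fixed $\Lambda$ and $\delta\to0$,

$$\operatorname{tr}\widetilde P_d=2+O(\delta),\qquad U^*\widetilde P_d^{-1}U=\tfrac12\bigl(V^*\operatorname{Diag}(p^d)^{-1}V+B_d\bigr)+O(\delta).\tag{14}$$

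For $\mu\ge0$, write $\operatorname{res}_\mu(P):=2\rho P/\|A_\mu P^{1/2}\|^2$ for the rescaling.

If $\omega=0$, set $R_{d,\mu}:=\operatorname{res}_\mu(\widetilde P_d)^{-1}$ and $\gamma:=2\rho$. By (13) and (14),

$$U^*R_{d,0}U=\frac{W_d+B_d}{2\rho}+O(\delta).\tag{15}$$

If $\omega=\rho$, put $\epsilon_i^d:=1$ on the appended rows. Let $E_+$ be the projection onto the coordinates $(i,\epsilon_i^d)$, let $E_-:=\mathrm{Id}-E_+$, and set $P_d^\pm:=\operatorname{res}_\mu(E_\pm\widetilde P_d)$. An iteration with $P_d^+$ followed by one with $P_d^-$ changes an error $x$ by a vector $\Delta$ that satisfies

$$E_+\Delta=-P_d^+H_\mu x,\qquad E_-\Delta=-P_d^-H_\mu(x+E_+\Delta).$$

This pair of iterations is therefore the nonexpansive map $\mathrm{Id}-R_{d,\mu}^{-1}H_\mu$, where

$$R_{d,\mu}:=(P_d^++P_d^-)^{-1}+E_-H_\mu E_+$$

is block triangular and invertible. At $\mu=0$, (13) gives $P_d^\pm=2\rho(1+O(\delta))E_\pm\widetilde P_d$. Since $U^*E_\pm\mathbf 1=\pm\frac12h_d+O(\delta)$, we also have $U^*E_-KE_+U=-\frac14h_dh_d^*+O(\delta)$. Hence (14) gives

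$$U^*R_{d,0}U=\frac{W_d+B_d}{4\rho}+O(\delta).\tag{16}$$

In this case, set $\gamma:=4\rho/(1-\rho)$.

By (12), (15), and (16), in both cases $(U^*R_{d,0}U)^{-1}$ is arbitrarily close to $\gamma dd^*$ when $\Lambda$ is large and then $\delta$ is small. For each program, let $R(t)$ take the values $R_{d_j,0}$ on consecutive intervals of lengths $t_j/\gamma$, and set $\tau:=T/\gamma$. The map $\Psi$ of (11) is then close to $\Phi$. By (10), we can fix $\Lambda$ and $\delta$ so that

$$\max_{\|z\|\le1}\ \min_\Psi\|\Psi z\|<r.\tag{17}$$

**Step 4: Assumptions of Lemma D.1.** We have $R_{d,\mu}=R_{d,0}+O(\mu)$, which will give (i). Assumption (ii) follows from the rescaling. For (iii), every diagonal $P\succeq0$ with $\|K^{1/2}P^{1/2}\|^2\le2\rho$ satisfies

$$\|(\mathrm{Id}-PK)y\|_K^2\le\|y\|_K^2-2(1-\rho)\|Ky\|_P^2.$$

The map $\mathrm{Id}-R_{d,0}^{-1}K$ is either one such factor with $P\succ0$, or a product of two with $P_d^++P_d^-\succ0$. A factor that preserves $\|y\|_K$ has $PKy=0$, and so it leaves $y$ unchanged. Hence the map strictly decreases $\|y\|_K$ unless $Ky=0$. By compactness, it is a strict contraction modulo $\ker K$, which gives (iii).

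**Step 5: The three claims.** In each case, we normalize the initial error $x$ so that $|x|_\mu=1$, and use the program that minimizes $\|\Psi U^+x\|$. If $\bullet={\rm sh}$, there is only one program, so the sequence is shared.

(a) Each program has one direction $d$. Use the constant metric $R_{d,\mu}^{-1}$. For small $\mu$, Lemma D.1 and (17) give $\mathcal G_n<\varepsilon$ at $n=\lfloor T/(2\rho\mu)\rfloor$.

(b) Extend $R$ to $[0,\infty]$ by its last value, and let $d(j)$ be the direction in force at time $\sigma_j/(1-\sigma_j)$. In (3), take $c:=1/\mu$ and $P_{\langle j\rangle}:=\operatorname{res}_\mu(\widetilde P_{d(j)})$. Since $s_n=\mu n/(1+\mu n)$, we have $P_n^{-1}=R^{(m)}(\mu n)+O(\mu)$, where

$$R^{(m)}(t):=\sum_{j=1}^m\psi_j\Bigl(\frac t{1+t}\Bigr)R_{d(j),0}.$$

Each $R^{(m)}$ is Lipschitz continuous and takes values in the convex hull of the positive definite matrices $R_{d,0}$. As $m\to\infty$, it converges to $R$ at every continuity point. By dominated convergence and Grönwall's inequality, the corresponding maps of (11) converge to $\Psi$. Thus (17) holds for these maps for every large $m$, and Lemma D.1 applied to $R^{(m)}$ gives the claim.

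(c) For the $j$th pair of iterations, use $P_d^+$ and then $P_d^-$, where $d$ is the direction in force at time $\mu j$. By Lemma D.1 and (17), for small $\mu$, the supremum of $\mathcal G_n$ over $b$ is less than $\varepsilon$ at

$$n=2\left\lfloor\frac T{\gamma\mu}\right\rfloor\le\frac{(1-\rho)T}{2\rho\mu}.$$

The matrices $P_d^\pm$ have zero entries. For fixed $\mu$, add a small multiple of $\mathrm{Id}$ to each and rescale again. The results are rescaled metrics, and the strict inequality persists by continuity.

Finally, take $c:=n$ and $m:=8n+1$ in (3). The times $s_0,\dots,s_{n-1}$ are more than $1/(4n)=2/(m-1)$ apart, so each $\psi_j$ is nonzero at no more than one of them. Setting $P_{\langle j\rangle}:=P_i$ whenever $\psi_j(s_i)>0$ for some $i<n$ reproduces $P_0,\dots,P_{n-1}$. The remaining representative metrics are arbitrary. ∎

**Proof of the theorem.** It remains to compare the counts.

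*Proof of Theorem 3.5.* Divide (4) by the bounds of Theorem 3.3 and let $\kappa(A)\to\infty$. Since $\chi=\ell/(2\tanh(\ell/2))\ge1$, we obtain

$$S_1^\bullet\le\theta_\bullet,\qquad S_m^\bullet\le\theta_\bullet\chi\quad(m<\infty),\qquad S_\infty^\bullet\le\frac{\theta_\bullet\chi}{1-\rho}.$$

Conversely, Theorem 3.3 (a) gives $n_1^{\rm sh}(A_\mu)\ge(1-o(1))\,\ell/(2\rho\mu)$ for the matrices of Proposition 3.4. Its three claims then give $S_1^\bullet\ge\ell/T$, $\liminf_{m\to\infty}S_m^\bullet\ge\ell/T$, and $S_\infty^\bullet\ge\ell/((1-\rho)T)$, respectively. Letting $T$ decrease to its threshold in each claim completes the proof. ∎

## E Noninjective Operators

*Proof of Proposition 3.6.* (a) For $g=0$, injectivity was used only in Proposition 3.1 (b). Take $X$, $\nu_i$, and $\xi$ as in Appendix A, and set

$$Z:=\max_{i:\,\nu_i>0}\langle a_i\mid\xi\rangle^2/\nu_i^2.$$

By (7), almost surely $\|A^*\xi\|_P^2\le2\rho Z/\kappa(A)$ for all admissible $P$. The Gaussian tail bound gives

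$$\mathbb EZ\le\int_0^\infty\min\{1,Ne^{-t/2}\}\,dt=2+2\ln N.$$

Since $\mathbb E\|\xi\|^2=1$, we have $Z\le(2+2\ln N)\|\xi\|^2$ with positive probability. For such a nonzero realization, $\xi/\|\xi\|$ is $\lambda$-slow with $\lambda=2\rho(2+2\ln N)/\kappa(A)$. The rest of the proof is unchanged.

(b) Let $\mathcal N$ be an $(r/4)$-net of the unit sphere of $\mathbb R^k$ with at most $(1+8/r)^k\le(9/r)^k$ points. Let $A_\mu$ have the columns $(\pm\sqrt\mu\,y,1)\in\mathbb R^{k+1}$ for $y\in\mathcal N$. This matrix is surjective. If $\operatorname{tr}P=1$, then the last diagonal entry of $A_\mu PA_\mu^*$ is one, and its leading $k\times k$ block has trace $\mu$. Hence $\kappa(A_\mu)\ge k/\mu$, and claim (a) gives

$$n_1^{\rm sh}(A_\mu)\ge(1-o(1))\frac{k\ell}{2\rho\mu}.$$

Given a unit residual $e_0=(y_0,\beta)$, choose $y\in\mathcal N$ so that $y_0$ is within $r/4$ of $\|y_0\|y$. Let $P$ have the entry $\rho$ on the two columns associated with $y$, and zero elsewhere. Then $A_\mu PA_\mu^*$ is block diagonal with blocks $2\rho\mu yy^*$ and $2\rho$. For small $\mu$ and $n=\lceil(\ell+\ln4)/(2\rho\mu)\rceil$,

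$$\|e_n\|\le(1-2\rho\mu)^n+\frac r4+|1-2\rho|^n\le\frac{3r}4.$$

As in Step 5 of Appendix D, a small perturbation makes $P$ a rescaled metric and keeps $\|e_n\|\le r$. Hence $n_1^{\rm sp}(A_\mu)\le n$, and the claim follows. ∎
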